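# A SHORT PROOF OF THE OPTIMALITY CONDITION FOR A COEFFICIENT CONTROL PROBLEM OF SECOND ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akkouchi, Bounabat and Goebel obtained the directional derivative of the state, and a necessary optimality condition, for a semilinear two-point boundary value problem whose leading coefficient is the control. We give a short self-contained proof under their assumptions: a convex set of controls, a $C^1$ nonlinearity, and two smallness conditions. The proof consists of one inequality for contractions and one differentiation under the integral sign. Under the same convexity and smallness conditions, it extends to nonlinearities that are only Lipschitz continuous.

*Mathematics Subject Classification.* 49K15, 49J15.

## 1. Introduction and statement of the problem

This note concerns the problem $\mathbf P_\theta$ of minimizing

$$\mathcal J(y)=\int_0^1 (y(x)-h(x))^2\,dx$$

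over the controls $u\in\Sigma_{ad}$, the state $y$ being determined by

$$\frac{d}{dx}\Big(\frac{y'(x)}{u(x)}\Big)+\theta(y(x))=0,\quad x\in(0,1),\qquad y(0)=0,\quad y'(1)=0, \tag{1}$$

$$0\le y(x)\le a\quad\forall x\in[0,1]. \tag{2}$$

Our assumptions are those of [1]. The numbers $a,b,l,\omega,\Omega$ are positive, and $h\in C([0,1])$. The set $\Sigma_{ad}$ is a nonempty compact convex subset of $C([0,1])$, consisting of $C^1$ functions with values in $[\omega,\Omega]$. The function $\theta:[0,a]\to[0,b]$ is of class $C^1$ and is $l$-Lipschitz. Finally,

$$b\Omega\le 2a,\qquad \kappa:=\frac{l\Omega}{2}<1. \tag{3}$$

Convexity and (3) are stated in Section 2 of [1]. Example 4.1 below shows that convexity is necessary.

The main theorem of [1], which is Theorem 3.1 both there and here, computes the derivative $\tilde y$ of the state $y_\lambda$ along a segment of controls $u_\lambda$ and deduces an optimality condition. The original proof rests on a Lipschitz estimate for the control-to-state map. It applies the mean value theorem between $y_0$ and $y_\lambda$, splits the error into three terms, and estimates each of them.

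The standard alternative is the implicit function theorem, or the theorem on differentiable dependence of fixed points, which has a short proof in [3, Section 7]. For this one first checks that the integral operator is continuously Fréchet differentiable. The abstract theorem then requires a proof that the fixed point is continuous and an inversion of the linearized operator.

We need none of these steps. Both approaches expand $\theta$ along the unknown curve $y_\lambda$, which must therefore be estimated beforehand. We expand it only along the explicit line $y_0+\lambda\tilde y$. This line solves the state equation up to $o(\lambda)$, and an approximate fixed point of a contraction is close to the true one. Beyond one-variable calculus, the proof uses only Banach's fixed point theorem, which is already needed to define the objects in the statement, and dominated convergence.

The device itself is not new. It is used for the dependence of solutions of initial value problems on their data; see Bressan and Piccoli [4, Chapter 2]. The closest argument we know in optimal control is that of Christof, Clason, Meyer and Walther [5, Theorem 2.2], for a monotone elliptic equation with the control on the right-hand side. Our contribution is to apply it to $\mathbf P_\theta$, written as a double integral in which the control and the nonlinearity are two scalar factors.

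As a by-product, Theorem 3.2 removes the assumption $\theta\in C^1$. The Lipschitz case was treated in [2] by means of Clarke's generalized directional derivative.

## 2. The state equation and existence of optimal controls

We write $\|\cdot\|$ for the supremum norm on $[0,1]$. Extend $\theta$ to $\mathbb R$ by its tangent lines at $0$ and $a$. The extension is $C^1$ and $l$-Lipschitz, and problem (1), (2) is unchanged.

For bounded Borel functions $v,f$ on $[0,1]$, define $K(v,f)\in C([0,1])$ by

$$K(v,f)(x):=\iint_{D_x}v(s)f(\xi)\,d\xi\,ds,\qquad D_x:=\{(s,\xi):0\le s\le x,\ s\le\xi\le1\}.$$

The map $K$ is bilinear. Since $D_x$ lies in the triangle $D_1$, of area $1/2$,

$$\|K(v,f)\|\le\tfrac12\|v\|\,\|f\|. \tag{4}$$

For $u\in\Sigma_{ad}$ and $z\in C([0,1])$, put $T_u(z):=K(u,\theta(z))$.

**Theorem 2.1.** *Let $u\in\Sigma_{ad}$. Problem* (1), (2) *has exactly one solution $y_u\in C^2([0,1])$. It is the only fixed point of $T_u$, and*

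$$(1-\kappa)\|y_u-z\|\le\|T_u(z)-z\|\qquad\forall z\in C([0,1]). \tag{5}$$

*Proof.* Integrating (1) gives $y'(s)=u(s)\int_s^1\theta(y(\xi))\,d\xi$, and integrating again gives $y=T_u(y)$. Conversely, a fixed point of $T_u$ is $C^2$, because $u$ is $C^1$, and it satisfies (1).

By (4), $T_u$ is a $\kappa$-contraction of $C([0,1])$. It preserves the closed set defined by (2), on which $0\le T_u(y)\le b\Omega/2\le a$. By Banach's theorem, $T_u$ has a unique fixed point $y_u$, and $y_u$ lies in that set. Finally,

$$\|y_u-z\|\le\|T_u(y_u)-T_u(z)\|+\|T_u(z)-z\|\le\kappa\|y_u-z\|+\|T_u(z)-z\|.\qquad\square$$

The existence argument is that of [1], and (5) is the classical error bound for contractions; see [6]. The next result, also from [1], is included for completeness and is not used in Section 3.

**Theorem 2.2.** *An optimal control for $\mathbf P_\theta$ exists.*

*Proof.* For $u,v\in\Sigma_{ad}$, taking $z=y_v$ in (5) gives

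$$(1-\kappa)\|y_u-y_v\|\le\|K(u-v,\theta(y_v))\|\le\tfrac b2\|u-v\|.$$

Thus $u\mapsto\mathcal J(y_u)$ is continuous on the compact set $\Sigma_{ad}$. $\square$

## 3. Necessary optimality conditions

Fix $u_0,u\in\Sigma_{ad}$. For $\lambda\in[0,1]$, let $u_\lambda:=u_0+\lambda(u-u_0)\in\Sigma_{ad}$, and let $y_\lambda$ be the corresponding state. Define

$$\Upsilon(z):=K(u-u_0,\theta(y_0))+K(u_0,\theta'(y_0)z),\qquad z\in C([0,1]).$$

By (4) and $|\theta'|\le l$, this map is a $\kappa$-contraction. Let $\tilde y$ be its unique fixed point.

These are the $\Upsilon$ and $\tilde y$ of [1]. Indeed, $K(v,f)(x)=-\int_0^1G_v(x,\xi)f(\xi)\,d\xi$, where $G_v(x,\xi)=-\int_0^{\min(x,\xi)}v(s)\,ds$ is the Green's function used there. As $K(u_0,\theta(y_0))=y_0$, our definition reads

$$\Upsilon(z)(x)=-y_0(x)-\int_0^1G_u(x,\xi)\theta(y_0(\xi))\,d\xi-\int_0^1G_{u_0}(x,\xi)\theta'(y_0(\xi))z(\xi)\,d\xi .$$

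**Theorem 3.1** (Akkouchi, Bounabat and Goebel). *Under the assumptions of Section 1, put $\Delta_\lambda:=(y_\lambda-y_0)/\lambda$ for $0<\lambda\le1$.*

(1) *As $\lambda\to0$, $\Delta_\lambda$ converges to $\tilde y$ in $C([0,1])$.*

(2) *If $u_0$ is optimal, then $\displaystyle\int_0^1(y_0(x)-h(x))\,\tilde y(x)\,dx\ge0$.*

*Proof.* (1) Let $z_\lambda:=y_0+\lambda\tilde y$ and $F_\lambda(s,\xi):=u_\lambda(s)\,\theta(z_\lambda(\xi))$. By the product rule, at each point $(s,\xi)$,

$$\frac{F_\lambda-F_0}{\lambda}\longrightarrow\dot F:=(u-u_0)(s)\,\theta(y_0(\xi))+u_0(s)\,\theta'(y_0(\xi))\,\tilde y(\xi), \tag{6}$$

and these quotients are bounded in absolute value by $b\|u-u_0\|+l\Omega\|\tilde y\|$.

The integrals of $F_\lambda$, $F_0$ and $\dot F$ over $D_x$ are the values at $x$ of $T_{u_\lambda}(z_\lambda)$, $T_{u_0}(y_0)=y_0$ and $\Upsilon(\tilde y)=\tilde y$, respectively. Since $\Delta_\lambda-\tilde y=(y_\lambda-z_\lambda)/\lambda$, inequality (5) gives

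$$(1-\kappa)\|\Delta_\lambda-\tilde y\|\le\frac{\|T_{u_\lambda}(z_\lambda)-y_0-\lambda\tilde y\|}{\lambda}\le\iint_{D_1}\Big|\frac{F_\lambda-F_0}{\lambda}-\dot F\Big|\,d\xi\,ds .$$

The last integral tends to $0$ by dominated convergence.

(2) By the first part, $y_\lambda=y_0+\lambda\Delta_\lambda\to y_0$ uniformly. If $u_0$ is optimal, then

$$0\le\frac{\mathcal J(y_\lambda)-\mathcal J(y_0)}{\lambda}=\int_0^1(y_\lambda+y_0-2h)\,\Delta_\lambda\,dx\longrightarrow2\int_0^1(y_0-h)\,\tilde y\,dx.\qquad\square$$

The proof of the main theorem is now complete. It did not use the continuity of $\theta'$, and it needs (6) only almost everywhere. This leads to the following complement. That corners of the nonlinearity do no harm when the state meets them on a null set is also the content of [5, Corollary 2.3], for the equation studied there.

**Theorem 3.2.** *Keep the assumptions of Section 1, except that $\theta:[0,a]\to[0,b]$ is only $l$-Lipschitz. Extend $\theta$ continuously to $\mathbb R$ by constants, and set $\theta'=0$ on the set $N$ where the extension is not differentiable. Then both assertions of Theorem 3.1 remain true.*

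*Proof.* A Lipschitz function on $\mathbb R$ is differentiable almost everywhere. Thus $N$ is a Borel null set, and $\theta'$ is a Borel function with $|\theta'|\le l$. Section 2 and the definition of $\tilde y$ apply without change, so it suffices to prove (6) almost everywhere. Let $c:=y_0(1)$.

If $\theta(c)>0$, then $y_0'(x)=u_0(x)\int_x^1\theta(y_0(\xi))\,d\xi>0$ for $x<1$. Moreover,

$$\int_0^1\mathbf 1_N(y_0(\xi))\,y_0'(\xi)\,d\xi=\int_0^c\mathbf 1_N(t)\,dt=0.$$

Hence $y_0(\xi)\notin N$ for almost every $\xi$, and (6) holds for these $\xi$ and all $s$.

If $\theta(c)=0$, then

$$c-y_0(x)=\int_x^1\!\!\int_s^1u_0(s)\,[\theta(y_0(\xi))-\theta(c)]\,d\xi\,ds,$$

so $\|c-y_0\|\le\kappa\|c-y_0\|$ and $y_0\equiv c$. It follows that $\theta(y_0)=0$, hence $\Upsilon(0)=0$ and $\tilde y=0$. Both sides of (6) then vanish. $\square$

## 4. Illustrative examples

In both examples we take $a=l=\Omega=1$, $b=2$ and $\omega=1/2$, so that (3) holds.

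**Example 4.1.** The optimality condition can fail if $\Sigma_{ad}$ is not convex. Let $\theta\equiv1$, and let $\Sigma_{ad}$ consist of the two constants $1/2$ and $1$. The states are $y_u=u\psi$, where $\psi(x)=x-x^2/2$. For $h=\frac23\psi$, the optimal control is $u_0=1/2$. The choice $u=1$ gives $\tilde y=\psi/2$, and

$$\int_0^1(y_0-h)\,\tilde y\,dx=-\frac1{12}\int_0^1\psi^2\,dx<0 .$$

**Example 4.2.** Let $\theta(t)=1+|t-\frac18|$ on $[0,1]$, with $\Sigma_{ad}$ and $h$ as in Section 1, and let $u_0$ be optimal. Since $\theta\ge1$, the state $y_0$ is strictly increasing and $y_0(1)\ge\omega/2=1/4$. It therefore crosses the level $1/8$ at exactly one point $\xi_0\in(0,1)$.

The pointwise limit of $(\theta(y_0+\lambda)-\theta(y_0))/\lambda$ as $\lambda\to0^+$ has a jump at $\xi_0$. So the operator $z\mapsto\theta(z)$ on $C([0,1])$ is not even directionally differentiable at $y_0$. Theorem 3.2 nevertheless shows that, for every $u\in\Sigma_{ad}$, the quotients $\Delta_\lambda$ converge uniformly to the solution of the linear equation

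$$\tilde y=K(u-u_0,\theta(y_0))+K(u_0,\sigma\tilde y),\qquad\sigma(\xi):=\operatorname{sign}(\xi-\xi_0),$$

and that $\int_0^1(y_0-h)\,\tilde y\,dx\ge0$.

## References

[1] M. Akkouchi, A. Bounabat, and M. Goebel, *Optimality conditions for controls acting as coefficients of a nonlinear ordinary differential equation of second order*, Acta Math. Vietnam. **26** (1) (2001), 115-124.

[2] M. Akkouchi, A. Bounabat, and M. Goebel, *Optimality conditions for a nonlinear boundary value problem using nonsmooth analysis*, Ann. Math. Blaise Pascal **10** (2) (2003), 181-194.

[3] S. Arora, H. Browne, and D. Daners, *An alternative approach to Fréchet derivatives*, arXiv:1910.11531.

[4] A. Bressan and B. Piccoli, *Introduction to the Mathematical Theory of Control*, American Institute of Mathematical Sciences, Springfield, 2007.

[5] C. Christof, C. Clason, C. Meyer, and S. Walther, *Optimal control of a non-smooth semilinear elliptic equation*, Math. Control Relat. Fields **8** (2018), 247-276; arXiv:1705.00939.

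[6] R. S. Palais, *A simple proof of the Banach contraction principle*, J. Fixed Point Theory Appl. **2** (2007), 221-223.
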